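# Model selection for regression on a random design: Gaussian penalties under a finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a possibly unbounded regression function from an arbitrary countable collection of finite-dimensional models. The errors may be heteroscedastic and only need a bounded conditional variance. We prove an oracle inequality with the penalty of Gaussian model selection, up to a numerical factor. The design enters through one quantity, which for linear models is of the order of the best constant attainable with Gaussian errors on a random half of the sample. No common ambient space, sup-norm bound or small-ball condition is assumed. The risk bound of Baraud (2002) follows under weaker hypotheses. We also obtain adaptive rates for sparse additive functions with components in inhomogeneous Besov balls.

**Mathematics Subject Classification.** 62G08, 62G35, 60C05.

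*Keywords and phrases:* Model selection, random design, heavy-tailed errors, oracle inequalities, minimal fragments, Besov spaces.

## Introduction

We observe

$$Y_i=s(X_i)+\xi_i,\qquad i\in[n]=\{1,\dots,n\},\tag{1}$$

where the pairs $(X_i,\xi_i)$ are independent and the $X_i$ take values in a measurable space $\mathcal A$. Our only assumption on the errors is that, for a known $\sigma>0$,

$$\mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[\xi_i^2\mid X_i]\le\sigma^2 .\tag{2}$$

The average $\mu$ of the laws of the $X_i$ is unknown. The loss is the squared norm of $\mathbb L^2(\nu)$, for a known measure $\nu$ with $\|s\|_\nu<\infty$.

Let $\{S_m,\ m\in\mathcal M\}$ be an at most countable collection of *models*. Each $S_m$ is a nonempty subset of a linear space of $\nu$-square integrable functions, of dimension $D_m\ge1$. We call the model *linear* when it is that whole space. We fix weights $\Delta_m$ with $\sum_m e^{-\Delta_m}\le1$ and set

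$$\operatorname{pen}(m)=\sigma^2\,\frac{D_m+\Delta_m}{n}.$$

We look for an estimator whose risk is of order

$$\mathcal O(s)=\inf_{m\in\mathcal M}\Big[\inf_{t\in S_m}\|s-t\|_\nu^2+\operatorname{pen}(m)\Big].\tag{3}$$

For Gaussian errors and the empirical loss, penalized least squares achieve this (Birgé and Massart [7]). Baraud [1] (Th. 1.1) treated the loss $\|\ \|_\nu^2$ when $d\mu/d\nu$ is bounded above and below, under two restrictions. First, all the models lie in one space, of dimension $N_n$, on which $\|u\|_\infty^2\le K^2N_n\|u\|_\nu^2$. Here $N_n$ is at most of order $(n/\ln^3n)^{1/2}$, or $n/\ln^3 n$ for a localized basis. Second, general weights require Gaussian errors. Otherwise more than four moments are needed, and the bound contains the term $n^{-1}\sum_mD_m^{-a_0}$, which excludes exponentially rich collections.

Later work relaxed these restrictions in several ways. Cohen *et al.* [10] reached dimensions of order $n/\ln n$ by the matrix Chernoff inequality. Comte and Genon-Catalot [11] and Dussap [13] used this tool to select among small collections under higher moment conditions. Rich collections were treated by Baraud [2] for sub-exponential errors and a fixed design, and by Birgé [5] for Gaussian errors, with either the Hellinger loss or a bound on $\|s\|_\infty$.

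Robust procedures tolerate heavy tails, but constrain the functions. Lugosi and Mendelson [18], Lecué and Lerasle [16] and Mendelson [19] assume an equivalence of moments on the class. Such conditions deteriorate with the dimension for histograms and wavelets (Saumard [24]). Mourtada *et al.* [20] assume that $\mathbb E[Y^2\mid X]$ is bounded, and Li and Neykov [17] that squared differences of candidates satisfy a Bernstein condition. For a fixed design, Baraud and Maillard [4] use the absolute loss, while d'Orsi *et al.* [12] need a well-spread design, that is, one which withstands worst-case deletions of observations.

We show that it suffices for the design to withstand *random* deletions. If the Gaussian oracle inequality is attainable on a typical half of the design, then it is attainable on the whole design under (2) alone, with a constant larger by a universal factor. To our knowledge, no such result was available for general collections.

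Least squares cannot achieve this (Sect. 1.3). Our estimator $\tilde s$ is the component $t$ of a near-minimizer of

$$\sum_{i=1}^n\big(y_i-t(X_i)\big)^2+\Lambda(y)+n\operatorname{pen}(m)\quad\text{over}\quad m\in\mathcal M,\ t\in S_m,\ y\in Y-\mathcal E .\tag{4}$$

The vector $y$ is a corrected version of the responses, $\mathcal E\subset\mathbb R^n$ is a set of permitted corrections, and $\Lambda$ is a truncated distance to preliminary estimators. The choice $\mathcal E=\{0\}$ would give back penalized least squares.

The main step is the construction of $\mathcal E$. It adapts to errors of all amplitudes the minimal fragment method, which Park and Pham introduced for the Kahn–Kalai conjecture [21] and for Talagrand's conjecture on selector processes [22]. The principle that resistance to random erasures implies resistance to random errors has a precedent for binary linear codes in Hązła *et al.* [14].

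The result is theoretical: the procedure is not computationally efficient and its numerical constant is very large. As in [1], $\sigma$ is known and the bounds are in expectation. We do not address the exponential deviations or the adversarial contamination studied in [16–20].

Section 1 states the results and Section 2 applies them to additive functions. Sections 3 and 4 contain the main proofs. The letter $C$ denotes a constant that can change between occurrences and is universal unless otherwise stated.

## 1. Presentation of the results

### 1.1. The design constant

For $I\subset[n]$, let $\|u\|_I^2=n^{-1}\sum_{i\in I}u^2(X_i)$, and write $\|u\|_n$ when $I=[n]$. Define

$$\rho(I)=\sup_{m,m'}\ \sup_{t\in S_m,\,t'\in S_{m'}}\frac{\|t-t'\|_\nu^2}{\|t-t'\|_I^2+\operatorname{pen}(m)+\operatorname{pen}(m')}\in[0,+\infty].\tag{5}$$

For linear models, homogeneity shows that $\rho(I)$ is the best constant in the inequality $\|u\|_\nu^2\le\rho\|u\|_I^2$ on the spaces $S_m+S_{m'}$. Only two models are involved at a time, and no reverse inequality is needed.

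Let $\bar\rho$ be the smallest element of $[0,+\infty]$ such that $\rho(I)\le\bar\rho$ for at least half of the $2^n$ sets $I$. This median is observable. With $\mathbf I$ a uniformly distributed subset of $[n]$, independent of the data, we also set

$$\kappa_n=\mathbb E[\rho(\mathbf I)\wedge n],\qquad \delta_n=\mathbb P(\rho(\mathbf I)>n).$$

### 1.2. The main theorem

The estimator $\tilde s$ is specified in Section 3 when $\bar\rho<\infty$. We put $\tilde s_*=\tilde s$ if $\bar\rho\le n$, and $\tilde s_*=0$ otherwise. We write $\mathbb E_X$ for the expectation given the design.

**Theorem 1.1.** *Assume (1) and (2). Almost surely on $\{\bar\rho<\infty\}$, for all $m\in\mathcal M$ and $t\in S_m$,*

$$\mathbb E_X\big[\|\tilde s-t\|_\nu^2\big]\le C\bar\rho\,\big[\|s-t\|_n^2+\operatorname{pen}(m)\big].\tag{6}$$

*Moreover,*

$$\mathbb E\big[\|s-\tilde s_*\|_\nu^2\big]\le\inf_{m,\ t\in S_m}\Big\{2\|s-t\|_\nu^2+C\kappa_n\big[\|s-t\|_\mu^2+\operatorname{pen}(m)\big]\Big\}+2\delta_n\|s\|_\nu^2 .\tag{7}$$

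To compare with [1], consider the following condition.

**(H$_{\rm Pair}$):** There are $M$ linear spaces, of dimension at most $N$, whose union contains all the differences $t-t'$ in (5). On each of them, $\sup_x u^2(x)\le\Phi\|u\|_\nu^2$. Here $M,N,\Phi\ge1$.

**Corollary 1.1.** *Assume also* (H$_{\rm Pair}$) *and $h_0\nu\le\mu\le h_1\nu$ with $h_0>0$. Let $\eta=MN\exp(-h_0n/(16\Phi))$. Then*

$$\mathbb E\big[\|s-\tilde s_*\|_\nu^2\big]\le C(1+h_1)(1+h_0^{-1}+n\eta)\,\mathcal O(s)+4\eta\|s\|_\nu^2 .\tag{8}$$

*Proof.* As in [10], we use the matrix Chernoff inequality (Tropp [25], Th. 1.1 and Rem. 5.3). It states that if $A_1,\dots,A_n$ are independent positive semidefinite matrices of size at most $N$ and norm at most $\Phi$, and $\lambda_{\min}(\sum\mathbb EA_i)\ge a$, then

$$\mathbb P\Big(\lambda_{\min}\Big(\sum A_i\Big)\le a/2\Big)\le Ne^{-a/(8\Phi)}.$$

Let $\varphi$ be the column vector of a $\nu$-orthonormal basis of one of the $M$ spaces. The inequality applies to $A_i=\mathbb 1\{i\in\mathbf I\}\varphi(X_i)\varphi(X_i)^\top$ with $a=nh_0/2$. A union bound gives $\mathbb P(\rho(\mathbf I)>4/h_0)\le\eta$, so $\kappa_n\le4/h_0+n\eta$. If $n\ge4/h_0$, then $\delta_n\le\eta$. Otherwise $\eta>1/2$. In both cases $\delta_n\le2\eta$, and (7) gives (8). □

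**Comparison with Theorem 1.1 of [1].** Its assumptions imply (H$_{\rm Pair}$) with $M=1$ and $\Phi=K^2N_n\le n/\ln^3n$. Hence $n\eta\le C(h_0)$ and $\eta\le C(h_0)e^{-2\ln^2n}$. In the notation of that paper, take

$$\Delta_m=a_0\ln D_m+\ln_+\Sigma_n\ \text{ under (K1)},\qquad \Delta_m=L_mD_m+\ln_+\Sigma_n\ \text{ under (K2)}.$$

Then (8) shows that our estimator satisfies its inequality (14), with $\sigma^2\ln_+\Sigma_n$ in place of $\Sigma_n$. In particular, the conclusion obtained there for Gaussian errors holds under (2). More generally, $\eta\le1/n$ as soon as $\Phi\le h_0n/(16\ln(MNn))$, and the models may together span a space of dimension much larger than $n$.

**Small-ball conditions.** These are also covered, by the argument of Koltchinskii and Mendelson [15]. Suppose that the design is i.i.d., the models are linear, and $\mu(|u|\ge a\|u\|_\nu)\ge b$ on every $S_m+S_{m'}$. Suppose also that $D_m+\Delta_m\le cb^2n$ for all $m$, with $c$ a small numerical constant. The sets $\{|u|\ge a\|u\|_\nu\}$, $u\in S_m+S_{m'}$, form a class of VC dimension at most $C(D_m+D_{m'})$. By the VC inequality and a weighted union bound, each contains at least $bn/4$ points indexed by $\mathbf I$, with probability at least $1-e^{-cb^2n}$. On that event $\rho(\mathbf I)\le4/(a^2b)$.

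**Sparse linear regression.** Let the $X_i\in\mathbb R^p$ be deterministic and $s=\langle\beta,\cdot\rangle$ with $\beta$ a $q$-sparse vector. Suppose that, for at least half of the sets $I$,

$$\frac1n\sum_{i\in I}\langle X_i,v\rangle^2\ge\lambda|v|_2^2\quad\text{for all $2q$-sparse } v,$$

where $\lambda>0$ and $|\ |_2$ is the Euclidean norm. Take $\nu$ standard Gaussian, one model for each support of size $q$, and $\Delta_m=\ln\binom pq$. Then (6) gives

$$\mathbb E|\tilde\beta-\beta|_2^2\le C\,\frac{\sigma^2q\ln(ep/q)}{\lambda n}.$$

No upper bound on the entries, the columns or the sparse eigenvalues of the design matrix is required.

### 1.3. What cannot be improved

**Proposition 1.1.**

(i) *Fix the design, a set $I$ and the law of the errors. If an estimator satisfies $\mathbb E\|\hat s-t\|_\nu^2\le A[\|s-t\|_I^2+\operatorname{pen}(m)]$ for all $s$, $m$ and $t\in S_m$, then $A\ge\rho(I)/2$.*

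(ii) *Inequality (6) with $\rho([n])$ in place of $\bar\rho$ is in general false for every estimator.*

(iii) *Let the design be uniform on $[0,1]$ and $\nu=\mu$. Let $s_0$ be a multiple of the indicator of $[0,1/N]$. Every estimator has risk at least $(1-1/N)^n\|s_0\|_\nu^2$ at $s_0$ or at $-s_0$.*

*Proof.* (i) Take $s=t'$ and use $\|t-t'\|_\nu^2\le2\mathbb E\|\hat s-t\|_\nu^2+2\mathbb E\|\hat s-t'\|_\nu^2$.

(ii) Let $n\ge2$, $X_i=i$, and $\nu$ uniform on $[n]$. For $m\in[n]$, let $S_m$ be spanned by $s_m=\sigma\sqrt n\,\mathbb 1_{\{m\}}$, with $\Delta_m=\ln n$. Then $\rho([n])\le1$. Let each error equal $\pm\sigma\sqrt n$ with probability $1/(2n)$ for each sign, and $0$ otherwise.

The event $\{Y=s_m\}$ has probability at least $1/4$ when $s=s_m$, and at least $1/(8n)$ when $s=0$. Let $f_m$ be the value of an estimator on this event, and $r$ its largest risk over $\{0,s_1,\dots,s_n\}$. Then

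$$8r+4r\ge\frac1n\sum_m\big(\|f_m\|_\nu^2+\|f_m-s_m\|_\nu^2\big)\ge\frac{\sigma^2}2,$$

whereas $\operatorname{pen}(m)=\sigma^2\ln(en)/n$.

(iii) With probability $(1-1/N)^n$, no design point falls in $[0,1/N]$. The data are then the same under $s_0$ and $-s_0$. □

For linear models and Gaussian errors, [7] (Th. 2) attains $A=C\rho(I)$ in (i), using the observations indexed by $I$. Thus $\rho(I)$ is the optimal Gaussian constant, up to a numerical factor. Under (2), the optimal constant for the whole sample lies between $\rho([n])/2$ and $C\bar\rho$. For an i.i.d. design, these are the same quantity at sample sizes $n$ and about $n/2$.

Part (iii), a phenomenon already studied in [5], applies to histograms, for which $\Phi=N$. It shows that the exponent $n/\Phi$ in (8) has the right order.

Finally, least squares must be abandoned. Take the errors of (ii), the design of (iii) and $s=0$. As models, take the lines spanned by the indicators of $N\le n/(32\ln n)$ equal bins. With probability at least $1/(2e)$, exactly one error is nonzero and its bin holds at most $3n/N$ points. Least squares with a penalty depending only on the dimension then select this bin, with a loss of at least $\sigma^2N/(9n)$. The bound (8), with $\Delta_m=\ln N$, is $C\sigma^2\ln(eN)/n$.

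## 2. Uniform risk bounds in the additive framework

### 2.1. Besov balls and models

Let $\mathcal A=[0,1]^p$ and let $\nu$ be the Lebesgue measure. Fix an orthonormal basis $\{1\}\cup\{\psi_{j,a}:j\ge0,\ 1\le a\le2^j\}$ of $\mathbb L^2[0,1]$ such that $\sum_a\psi_{j,a}^2\le K2^j$, with $K\ge1$. The Haar basis qualifies. So do the wavelets of [9], after a change of orthonormal basis in the coarsest space.

For $l\in[1,2]$ and $\alpha'=\alpha+1/2-1/l>0$, let $\mathcal B_{\alpha,l}(R)$ be the set of functions $\sum\beta_{j,a}\psi_{j,a}$ such that

$$\Big(\sum_a|\beta_{j,a}|^l\Big)^{1/l}\le R2^{-j\alpha'}\quad\text{for all }j.$$

For sufficiently regular wavelets, and up to a change of radius, it contains the centered elements of the Besov ball $\mathcal B_{\alpha,l,\infty}(R)$. Balls with $l>2$ are contained in those with $l=2$. For $1\le q\le p$, let $\mathcal B^{p,q}_{\alpha,l}(R)$ consist of the functions

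$$s(x)=c+\sum_{b\in A}f_b(x_b),\qquad |c|\le R,\quad A\subset[p],\quad|A|=q,\quad f_b\in\mathcal B_{\alpha,l}(R).$$

Let $n\ge3$, $L=\ln(np)$ and $n_*=n/(qL)^2$. Assume $n_*\ge1$ and put $J=\lfloor\log_2n_*\rfloor$. An index $m$ consists of a set $A$ of $q$ variables and of subsets $m_{b,j}\subset[2^j]$, for $b\in A$ and $j<J$. The model $S_m$ is spanned by $1$ and the $\psi_{j,a}(x_b)$ with $a\in m_{b,j}$. The weights

$$\Delta_m=\ln\binom pq+\sum_{b\in A}\sum_{j<J}\ln\Big[(2^j+1)\binom{2^j}{|m_{b,j}|}\Big]$$

satisfy $\sum_me^{-\Delta_m}=1$.

### 2.2. Convergence rates

**Theorem 2.1.** *Assume (2) and $0<h_0\le d\mu/d\nu\le h_1$. For all $l\in[1,2]$, $\alpha>1/l-1/2$, $R>0$ and $s\in\mathcal B^{p,q}_{\alpha,l}(R)$,*

$$\mathbb E\big[\|s-\tilde s_*\|_\nu^2\big]\le Cq\Big[n^{-2\alpha/(2\alpha+1)}+\frac{\ln(ep/q)}n+n_*^{-2\alpha'}\Big],$$

*where $C$ depends only on $\alpha,l,R,\sigma,K,h_0,h_1$.*

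The inequality $\alpha'>\alpha/(2\alpha+1)$ is equivalent to the condition $\alpha>\alpha_l$ of [1]. Under it, the first term dominates the last whenever $qL\le n^\gamma$, where $\gamma>0$ solves $(1-2\gamma)\alpha'=\alpha/(2\alpha+1)$.

For $p=q=1$, this removes the Gaussian assumption from Theorem 2.2 of [1]. For fixed $p=q$, it extends Theorem 3.1 of [1] from $l=2$, $\alpha>1/2$ and more than four moments to $l\ge1$, $\alpha>\alpha_l$ and two moments. It also allows $p\gg n$. The first two terms have the form of the Gaussian minimax rate found for Sobolev components by Raskutti *et al.* [23].

*Proof.* For two sets $A,A'$ of $q$ variables, consider the orthonormal system formed by $1$ and the $\psi_{j,a}(x_b)$ with $b\in A\cup A'$ and $j<J$. The spans of these systems give (H$_{\rm Pair}$) with $M\le p^{2q}$, $N\le2n$ and $\Phi=2qK2^J$. Hence

$$n\eta\le\exp\big(5qL-h_0qL^2/(32K)\big).$$

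This is at most $1$ if $L\ge160K/h_0$. Otherwise $n$, $p$ and $q$ are bounded in terms of $K/h_0$. Thus $n\eta\le C$. Since $\|s\|_\nu^2\le Cq$, it remains by (8) to bound $\mathcal O(s)$.

We use the compression scheme of Birgé and Massart [6]. Let $J_*=\lfloor(2\alpha+1)^{-1}\log_2n\rfloor$. For each component and each $j<J$, keep all the coefficients if $j\le J_*$, and the $N_j=\lfloor2^{J_*}i^{-3}\rfloor$ largest in absolute value if $j=J_*+i$ with $i\ge1$. In the second case, the squared error at level $j$ is at most

$$(N_j+1)^{1-2/l}R^22^{-2j\alpha'}\le R^22^{-2\alpha J_*}\,i^3\,2^{-2\alpha'i}.$$

The levels $j\ge J$ contribute at most $C2^{-2J\alpha'}$. The total squared bias is therefore at most $Cq(2^{-2\alpha J_*}+n_*^{-2\alpha'})$.

For $j=J_*+i$ we have $\ln\binom{2^j}{N_j}\le2^{J_*}i^{-3}\ln(e2^ii^3)$, which is summable in $i$. Also $\sum_{j<J}\ln(2^j+1)\le J^2\le C2^{J_*}$. Hence $D_m+\Delta_m\le Cq2^{J_*}+q\ln(ep/q)$, and the result follows. □

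## 3. Proof of Theorem 1.1

Dividing the responses, $s$, the models and $\sigma$ by the same number leaves (5) unchanged. We may therefore assume that

$$\sigma=\sigma_0:=2^{-18}.$$

We condition on the design and identify a function with its vector of values when it appears in an expression on $\mathbb R^n$. Put

$$\Psi(u)=\sum_i\min(u_i^2,1).$$

Then $\Psi(u)\le|u|_2^2$ and $\Psi(u+v)\le2\Psi(u)+2\Psi(v)$. We need two propositions, both proved in Section 4.

**Proposition 3.1.** *Let $\mathcal U\subset\mathbb R^n$. Suppose that at least half of the sets $I\subset[n]$ satisfy*

$$\sum_{i\in I}u_i^2>9\Psi(u)\quad\text{for all }u\in\mathcal U.\tag{9}$$

*Then there is a closed set $\mathcal E\subset\mathbb R^n$, containing $0$, such that:*

(a) *$e-e'\notin\mathcal U$ for all $e,e'\in\mathcal E$;*

(b) *$\mathbb E\big[\min_{e\in\mathcal E}|\xi-e|_2^2\big]\le2$ for every random vector $\xi$ with independent coordinates and $\max_i\mathbb E\xi_i^2\le\sigma_0^2$.*

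**Proposition 3.2.** *There are estimators $Z^I\in\mathbb R^n$, $I\subset[n]$, such that the function $\Lambda(y)=2^{-n}\sum_I\Psi(y-Z^I)$ satisfies, for all $m$ and $t\in S_m$,*

$$\mathbb E_X[\Lambda(s)]\le C\big(|s-t|_2^2+D_m+\Delta_m\big).$$

**Definition of the estimator.** Assume $\bar\rho<\infty$. Let $\mathcal U$ be the set of those $u\in\mathbb R^n$ for which there exist $m,m'$, $t\in S_m$ and $t'\in S_{m'}$ with

$$n\|t-t'\|_\nu^2>\bar\rho\,\big[2|t-t'-u|_2^2+18\Psi(u)+n\operatorname{pen}(m)+n\operatorname{pen}(m')\big].\tag{10}$$

Suppose that $\rho(I)\le\bar\rho$ and $\sum_{i\in I}u_i^2\le9\Psi(u)$. Then $n\|t-t'\|_I^2\le2|t-t'-u|_2^2+18\Psi(u)$, so (5) excludes (10). Thus (9) holds whenever $\rho(I)\le\bar\rho$, and Proposition 3.1 provides a set $\mathcal E$.

With this $\mathcal E$ and the function $\Lambda$ of Proposition 3.2, denote by $\Gamma(m,t,y)$ the criterion (4). Choose an admissible triple $(\hat m,\tilde s,\hat y)$ at which $\Gamma$ is within $1$ of its infimum.

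These choices can be made measurably. Each model can be replaced by a countable dense subset. The set $\mathcal E$ built in Section 4.1 depends only on which members of a fixed finite family of subsets of $\mathbb R^n$ meet the open set $\mathcal U$, and this can be checked on countable dense subsets. The same device applies to the minimization of $\Gamma$, which is continuous in $(t,y)$.

**Proof of (6).** Let $(m,t,y)$ and $(m',t',y')$ be admissible, and put $u=y-y'$. By (a), $u\notin\mathcal U$. Moreover,

$$|t-t'-u|_2^2\le2|y-t|_2^2+2|y'-t'|_2^2,\qquad\Psi(u)\le2\Lambda(y)+2\Lambda(y').$$

Since (10) fails, we obtain

$$n\|t-t'\|_\nu^2\le36\bar\rho\,\big[\Gamma(m,t,y)+\Gamma(m',t',y')\big].\tag{11}$$

Now fix $m$ and $t\in S_m$. Let $e$ be a point of $\mathcal E$ nearest to $\xi$, and let $y=Y-e=s+(\xi-e)$. Then

$$\Gamma(m,t,y)\le2|s-t|_2^2+2\Lambda(s)+4|\xi-e|_2^2+n\operatorname{pen}(m).$$

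By (11), $n\|\tilde s-t\|_\nu^2\le36\bar\rho\,[2\Gamma(m,t,y)+1]$. Property (b) and Proposition 3.2 now give

$$n\,\mathbb E_X\|\tilde s-t\|_\nu^2\le C\bar\rho\,\big(|s-t|_2^2+D_m+\Delta_m\big).$$

This is (6), because $D_m+\Delta_m=2^{36}n\operatorname{pen}(m)$.

**Proof of (7).** By (6), for any $m$ and $t\in S_m$,

$$\mathbb E\|s-\tilde s_*\|_\nu^2\le2\|s-t\|_\nu^2+C\,\mathbb E\Big[(\bar\rho\wedge n)\big(\|s-t\|_n^2+\operatorname{pen}(m)\big)\Big]+\|s\|_\nu^2\,\mathbb P(\bar\rho>n).$$

At least half of the sets $I$ satisfy $\rho(I)\ge\bar\rho$. Hence $\mathbb P(\bar\rho>n)\le2\delta_n$. Since $\rho$ is nonincreasing for inclusion, we also have, for each $i$,

$$\bar\rho\wedge n\le2\mathbb E_X[\rho(\mathbf I)\wedge n]\le2\mathbb E_X[\rho(\mathbf I\setminus\{i\})\wedge n].$$

The last variable is independent of $X_i$, and its mean is $2\mathbb E[\rho(\mathbf I)\wedge n\mid i\notin\mathbf I]\le4\kappa_n$. Multiply by $(s-t)^2(X_i)+\operatorname{pen}(m)$, take expectations and average over $i$. The middle expectation above is then at most $4\kappa_n[\|s-t\|_\mu^2+\operatorname{pen}(m)]$, which proves (7). □

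## 4. Proofs of Propositions 3.1 and 3.2

### 4.1. Proof of Proposition 3.1

We start with the counting argument of Park and Pham [21], written for unequal probabilities.

**Lemma 4.1.** *Let $W$ contain each point $x$ of a finite set independently, with probability $\theta_x\in(0,1)$. Let $\mathcal H$ be a family of subsets with at most $h$ points each. Let $\mathcal T(W)$ be the family of inclusion-minimal members of $\{H\setminus W:H\in\mathcal H\}$. Then*

$$\mathbb E\sum_{T\in\mathcal T(W)}\prod_{x\in T}\theta_x\le2^h.$$

*Proof.* If $T\in\mathcal T(w)$, then $T$ is disjoint from $w$, so $\mathbb P(W=w)\prod_{x\in T}\theta_x\le\mathbb P(W=w\cup T)$. It is therefore enough to show that a given set $Z$ equals $w\cup T$ for at most $2^h$ such pairs $(w,T)$.

If there is such a pair, then $Z$ contains a member of $\mathcal H$. Fix one, $H_Z$. For every such pair, $H_Z\setminus w\subset T$, with equality by minimality. Thus $T\subset H_Z$, and $T$ determines $w=Z\setminus T$. □

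**Encoding the large coordinates.** Let $\Omega=[n]\times\{0,\dots,n\}$. We call $i$ the *site* and $r$ the *level* of the point $(i,r)$.

For $u\in\mathcal U$, let $j(u)$ be the smallest $j\ge0$ with $\Psi(u)<8^{j+1}$. Note that $j(u)\le n$. When $|u_i|>1$, let $r_i$ be the largest $r\in\{0,\dots,j(u)\}$ with $|u_i|>2^r$. Put

$$H(u)=\{(i,r_i):|u_i|>1\}.$$

The points of $H(u)$ have distinct sites, and $|H(u)|\le\Psi(u)$. If $r_i<j(u)$, then $|u_i|\le2^{r_i+1}$.

Let $\theta_r=(2/3)^r/36$. Draw independent subsets $W_0,\dots,W_n$ of $\Omega$, where $W_k$ contains each point of level $r\ge k$ independently with probability $\theta_r$, and no other point.

For each $j\in\{0,\dots,n\}$, start from $\mathcal H_{j,0}=\{H(u):u\in\mathcal U,\ j(u)=j\}$. For $k=0,\dots,j-1$, consider the minimal members of $\{H\setminus W_k:H\in\mathcal H_{j,k}\}$ and divide them in two.

- Those with at least $8^{j-k}$ points form the family $\mathcal G_{j,k}$.
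- The others, after their points of level $k$ are discarded, form the family $\mathcal H_{j,k+1}$.

By induction, a member of $\mathcal H_{j,k}$ has fewer than $8^{j-k+1}$ points, with distinct sites and with levels in $[k,j]$. The family $\mathcal H_{j,k}$ depends only on $W_0,\dots,W_{k-1}$.

Let $\mathcal G$ be the union of the $\mathcal G_{j,k}$. Let $\mathcal F$ be the family of the sets of sites of the members of $\bigcup_j\mathcal H_{j,j}$. Each $F\in\mathcal F$ has at most $7$ elements.

**Claim 1:** For each $u\in\mathcal U$, either $H(u)$ contains a member of $\mathcal G$, or $\{i:|u_i|>1\}$ contains a member of $\mathcal F$.

Indeed, for $k<j$, every member of $\mathcal H_{j,k}$ contains a member of $\mathcal G_{j,k}$ or of $\mathcal H_{j,k+1}$. The claim follows by iteration.

**Claim 2:** With probability at least $1/4$, there is a set $Q\subset[n]$, with $|Q|\le2^{15}$, which meets every member of $\mathcal F$.

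Let $W$ be the set of sites of $\bigcup_kW_k$. Take $F\in\mathcal F$, coming from $\mathcal H_{j,j}$, and trace it back through the construction to a set $H(u)$ with $j(u)=j$. A point of $H(u)$ whose site is outside $W\cup F$ was discarded at some step $k<j$. Fewer than $8^{j-k}$ points were discarded at that step, and each has $u_i^2\le4^{k+1}$. Since $\Psi(u)\ge8^j$ when $j\ge1$,

$$\sum_{i\notin W\cup F}u_i^2\le\Psi(u)+\sum_{k<j}8^{j-k}4^{k+1}\le9\Psi(u).\tag{12}$$

Sites belong to $W$ independently, with a common probability $w\le\sum_{r\ge0}(r+1)\theta_r=1/4$. Define $w'$ by $(1-w)(1-w')=1/2$, so that $w'\ge1/3$. Let $W'$ contain each site with probability $w'$, independently of everything else. The complement $I$ of $W\cup W'$ is then uniformly distributed.

By (12), if $W'$ contains a member of $\mathcal F$, then $I$ violates (9). So the variable

$$\zeta=\mathbb P(W'\text{ contains no member of }\mathcal F\mid W_0,\dots,W_n)$$

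has mean at least $1/2$, and $\mathbb P(\zeta\ge1/4)\ge1/4$.

On this event, $\emptyset\notin\mathcal F$. Take a maximal family of pairwise disjoint members of $\mathcal F$, say $M$ of them. Their union $Q$ meets every member of $\mathcal F$. Moreover $1/4\le\zeta\le(1-3^{-7})^M$, whence $|Q|\le7\cdot3^7\ln4\le2^{15}$. This proves the claim.

Now set $\pi_r=4^{1-r}\sigma_0^2<1$ and $\pi(T)=\prod_{(i,r)\in T}\pi_r$, and define

$$\Xi=\sum_j\sum_{k<j}4^j\sum_{T\in\mathcal G_{j,k}}4^{|T|}\pi(T)^{1/2}.$$

**Claim 3:** $\mathbb E\,\Xi\le1/16$.

We have $4\pi_r^{1/2}=2^{-15-r}\le2^{-9}(3/4)^r\theta_r$. Write $a=j-k\ge1$. A set $T\in\mathcal G_{j,k}$ has at least $8^a\ge8$ points, all of level at least $k$. Therefore

$$4^{|T|}\pi(T)^{1/2}\le2^{-9\cdot8^a}(3/4)^{8k}\prod_{(i,r)\in T}\theta_r .$$

Apply Lemma 4.1 to $W_k$ and $\mathcal H_{j,k}$, conditionally on $W_0,\dots,W_{k-1}$, with $h=8\cdot8^a$. This gives

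$$\mathbb E\,\Xi\le\sum_{k\ge0}\big(4(3/4)^8\big)^k\sum_{a\ge1}4^a2^{-8^a}\le2\cdot\frac1{32}.$$

**Construction of $\mathcal E$.** By Claims 2 and 3 and Markov's inequality, we can fix an outcome of $(W_0,\dots,W_n)$ for which $Q$ exists and $\Xi\le1$. For $T\in\mathcal G$ and $e\in\mathbb R^n$, let

$$T(e)=\{(i,r)\in T:|e_i|>2^{r-1}\}.$$

We say that $e$ *fills* $T$ if $\pi(T(e))\le\pi(T)^{1/2}$. This is an open condition on $e$, and $0$ does not satisfy it. Hence

$$\mathcal E=\{e\in\mathbb R^n:\ e_i=0\text{ for all }i\in Q,\text{ and }e\text{ fills no }T\in\mathcal G\}$$

is closed and contains $0$.

**Proof of (a).** Suppose that $u=e-e'\in\mathcal U$ with $e,e'\in\mathcal E$. Since $u$ vanishes on $Q$, the set $\{i:|u_i|>1\}$ contains no member of $\mathcal F$. By Claim 1, $H(u)$ contains some $T\in\mathcal G$.

For $(i,r)\in T$ we have $|e_i-e_i'|>2^r$, so $T=T(e)\cup T(e')$. It follows that $\pi(T(e))\,\pi(T(e'))\le\pi(T)$. Thus $e$ or $e'$ fills $T$, a contradiction.

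**Proof of (b).** Set to zero the coordinates of $\xi$ in $Q$, and those at the sites of every $T\in\mathcal G$ filled by $\xi$. The resulting vector $e$ is in $\mathcal E$, since $T(e)=\emptyset$ if $\xi$ fills $T$, and $T(e)\subset T(\xi)$ otherwise. Moreover,

$$|\xi-e|_2^2\le\sum_{i\in Q}\xi_i^2+\sum_{T\in\mathcal G}\ \sum_{(i,r)\in T}\xi_i^2\,\mathbb 1\{\xi\text{ fills }T\}.\tag{13}$$

Fix $T\in\mathcal G_{j,k}$ and $(i,r)\in T$. If $\xi$ fills $T$, then $T(\xi)$ contains a set $T'\subset T\setminus\{(i,r)\}$ with $\pi(T')\le\pi(T)^{1/2}/\pi_r$. The sites of $T$ are distinct. So, for a fixed such $T'$, the event $\{T'\subset T(\xi)\}$ is independent of $\xi_i$, and Markov's inequality bounds its probability by $\pi(T')$. Summing over $T'$ and using $r\le j$, we get

$$\mathbb E\big[\xi_i^2\,\mathbb 1\{\xi\text{ fills }T\}\big]\le\frac{\sigma_0^2}{\pi_r}\,2^{|T|}\pi(T)^{1/2}\le4^j2^{|T|}\pi(T)^{1/2}.$$

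Since $|T|\le2^{|T|}$, the expectation of (13) is at most $2^{15}\sigma_0^2+\Xi\le2$. □

### 4.2. Proof of Proposition 3.2

Here the design is fixed, and we only use that the errors are independent and centered, with variances at most $1/4$. The first lemma is a leave-one-out computation of the kind used in [20].

**Lemma 4.2.** *Let $V\subset\mathbb R^n$ be a linear space of dimension at most $D$. Let $z^I$ be the minimizer of $\sum_{i\in I}(Y_i-z_i)^2$ over $V$ with the smallest Euclidean norm. For all $t\in V$,*

$$2^{-n}\sum_I\mathbb E\sum_{i\notin I}\min\{(z^I_i-s_i)^2,1\}\le8|s-t|_2^2+5D.$$

*Proof.* Fix $A\subset[n]$. Let $P$ be the orthogonal projector of $\mathbb R^A$ onto the restriction of $V$. Its diagonal entries $h_i$ lie in $[0,1]$ and have sum at most $D$.

Let $i\in A$ and $z=z^{A\setminus\{i\}}$. If $Y_i$ is replaced by $z_i$, then $z$ becomes a least-squares fit on $A$. Thus $z_i=(PY)_i+h_i(z_i-Y_i)$, that is,

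$$(1-h_i)(z_i-s_i)=(PY-s)_i-h_i\xi_i .$$

Treating $h_i\le1/2$ and $h_i>1/2$ separately gives

$$\min\{(z_i-s_i)^2,1\}\le8(PY-s)_i^2+4h_i\xi_i^2+2h_i.$$

The sum over $i\in A$ has expectation at most $8(|s-t|_2^2+D/4)+D+2D$. It remains to average over $A$, since $(A,i)\mapsto(A\setminus\{i\},i)$ is a bijection onto the pairs $(I,i)$ with $i\notin I$. □

The second lemma selects by robust tests, in the manner of [3, 5], with a truncated statistic in the spirit of Catoni [8]. It applies on any set of coordinates.

**Lemma 4.3.** *Given deterministic vectors $(z^m)_{m\in\mathcal M}$, there is a data-driven index $\check m$ such that, for all $m$,*

$$\mathbb E\,\Psi(s-z^{\check m})\le130\,\Psi(s-z^m)+64\Delta_m+32 .$$

*Proof.* Let $\chi(x)=\max\{-1,\min(x,1)\}$ and

$$\tau(m,m')=\sum_i\chi\left(\frac12\,\chi\Big(\frac{z_i^{m'}-z_i^m}2\Big)\Big(Y_i-\frac{z_i^m+z_i^{m'}}2\Big)\right)=-\tau(m',m).$$

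Fix $i$ and put $w=(z_i^{m'}-z_i^m)/2$, $g=\chi(w)$, $b=s_i-z_i^m$ and $x=(g\xi_i-g^2)/2$. Since $gw\ge g^2$, the $i$-th term is at most

$$\chi(x)+\min(|gb|/2,2)\le\chi(x)+g^2/16+2\min(b^2,1).$$

The inequality $e^{\chi(x)}\le1+x+x^2$ holds on $\mathbb R$. Therefore

$$\mathbb Ee^{\chi(x)}\le1-\frac{g^2}2+\frac{g^2}{16}+\frac{g^4}4\le e^{-3g^2/16}.$$

Using independence and $4g^2\ge\min(4w^2,1)$, we obtain

$$\mathbb Ee^{\tau(m,m')}\le\exp\Big(-\frac1{32}\Psi(z^m-z^{m'})+2\Psi(s-z^m)\Big).\tag{14}$$

Define the finite nonnegative quantity

$$G(m)=\Delta_m+\sup_{m'}\Big[\tau(m,m')+\frac1{32}\Psi(z^m-z^{m'})-\Delta_{m'}\Big],$$

and choose $\check m$ with $G(\check m)\le\inf G+1$. Bound the exponential of the supremum by a sum. Then (14) and Jensen's inequality give $\mathbb EG(m)\le\Delta_m+2\Psi(s-z^m)$.

By the antisymmetry of $\tau$,

$$\Psi(z^m-z^{\check m})\le16\,[G(m)+G(\check m)]\le32G(m)+16.$$

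The lemma follows from $\Psi(s-z^{\check m})\le2\Psi(s-z^m)+2\Psi(z^m-z^{\check m})$. □

We can now prove the proposition. For each $m$ and $I$, let $z^{m,I}$ be the fit of Lemma 4.2 on the linear span of $S_m$. Conditionally on $(Y_i)_{i\in I}$, apply Lemma 4.3 on the coordinates outside $I$ to the vectors $(z^{m,I})_m$. The selected vector defines $Z^I$ outside $I$. Define $Z^I$ on $I$ in the same way, exchanging $I$ and its complement. The two lemmas give, for all $m$ and $t\in S_m$,

$$\mathbb E_X[\Lambda(s)]\le2\big[130\,(8|s-t|_2^2+5D_m)+64\Delta_m+32\big].$$

Since $D_m\ge1$, this is the required bound. □
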